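# Worst-case iteration counts of a restarted hybrid conjugate gradient method in two, three and more variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine how far the convergence theorem for the MHS method of Mtagulwa, Kaelo, Diphofu and Kaisara can be strengthened. Suppose that the gradient is $L$-Lipschitz on $\mathbb R^n$, the initial level set has diameter $D$, and the gradient tolerance is $\varepsilon$. Put $M=LD/\varepsilon$. The largest number of iterations, over all such functions and all strong Wolfe steps, has exact order $M^3/\ln^2M$ for $n=3$ and $M^3$ for every $n\ge4$. For $n=2$, it has exact order $M^2/\ln^2M$ when the curvature parameter satisfies $\sigma<1/4$, and otherwise lies between this order and $M^2$. The lower bounds hold even if each step is the first stationary point on its search ray. We also show that the step sizes can be exponentially small in $M$ for $n\ge3$, but not for $n=2$.

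**Mathematics Subject Classification:** 90C30, 90C60, 65K05

**Keywords:** Conjugate gradient, Powell restart, Iteration complexity, Strong Wolfe conditions, Sard's theorem.

## 1. INTRODUCTION

Conjugate gradient (CG) methods for the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

take steps $x_{k+1}=x_k+\alpha_kd_k$, where $d_k$ combines the gradient $g_k=\nabla f(x_k)$ with the previous direction. We require the step size $\alpha_k>0$ to satisfy the strong Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le\sigma|g_k^Td_k|, \tag{2}$$

with $0<\delta<\sigma<1$.

The Hestenes–Stiefel (HS) method [10] may fail on nonconvex functions, see Powell [16] and, more recently, Diao [8]. Gilbert and Nocedal [9] obtained convergence by keeping the CG parameter nonnegative and assuming sufficient descent. Mtagulwa et al. [12] proposed the MHS method, which has both properties. Their Theorem 3.4 states that $\liminf\|g_k\|=0$ if the level set is bounded and the gradient is Lipschitz. No rate is given.

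Rates are known for CG methods with safeguards designed for this purpose. Chan–Renous-Legoubin and Royer [5], Neumaier et al. [13] and Mohammad et al. [11] constructed methods that reach $\|g_k\|\le\varepsilon$ in $O(\varepsilon^{-2})$ iterations. Cartis et al. [4] showed that this order is essentially sharp for steepest descent, using iterates that escape to infinity. Carmon et al. [3] proved a matching oracle lower bound in which the dimension grows with $1/\varepsilon$. On bounded domains of low dimension, Vavasis [17] and Bubeck and Mikulincer [2] showed that special algorithms are faster. These results do not determine the behaviour of a CG method whose only safeguard is the orthogonality test of Powell [15].

In this paper, we determine that behaviour for the MHS method. Table I gives the results for an $L$-Lipschitz gradient on $\mathbb R^n$ and a level set of diameter $D$.

**Table I.** Largest number of MHS iterations under (2), with $M=LD/\varepsilon$

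| Dimension | Range of $\sigma$ | Order |
|---|---|---|
| $n=2$ | $\sigma<1/4$ | $M^2/\ln^2M$ |
| $n=2$ | $1/4\le\sigma<1$ | between $M^2/\ln^2M$ and $M^2$ |
| $n=3$ | $\sigma<1$ | $M^3/\ln^2M$ |
| $n\ge4$ | $\sigma<1$ | $M^3$ |

The experiments in [12] use $\sigma=0.1$, for which all the orders are exact. Thus the theorem of [12] can be improved to an $O(\varepsilon^{-2})$ bound in the plane, but not in any higher dimension.

The bound $M^3$ is a quantitative form of the argument in [9]. The main work lies in the logarithmic factors and in the examples of fixed dimension. Bates [1] proved that the critical values of a planar function with Lipschitz gradient have measure zero. We need a sharp estimate for nearly critical values, which gains a squared logarithm over the power bound of Yomdin [20] in this borderline case. Our examples combine Powell's technique [16] of recovering gradients from prescribed steps with Whitney's idea [19] of letting a function vary along a fractal arc.

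## 2. THE HYBRID CONJUGATE GRADIENT METHOD

Write $f_k=f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. We call $k$ a *restart* if $k=0$ or

$$|g_k^Tg_{k-1}|\ge\tfrac12\|g_k\|^2. \tag{3}$$

The method of [12] replaces the HS parameter by the DHS parameter of Dai and Wen [7] when $|g_k^Tg_{k-1}|>\|g_k\|^2$. Every such index is a restart, so the DHS parameter never enters a direction. The directions are therefore $d_k=-g_k$ at a restart, and otherwise

$$d_k=-g_k+\beta_k\Big(I-\frac{g_kg_k^T}{\|g_k\|^2}\Big)d_{k-1},\qquad \beta_k=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}}. \tag{4}$$

The projection, used earlier by Cheng [6], gives $g_k^Td_k=-\|g_k\|^2$.

**Algorithm 1** (the MHS method [12])

1. Choose $x_0$ and $\varepsilon>0$, and set $k=0$.
2. Stop if $\|g_k\|\le\varepsilon$.
3. Put $d_k=-g_k$ if $k$ is a restart, and use (4) otherwise.
4. Take a step satisfying (2), increase $k$ by one and return to Step 2.

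We do not need the restriction $\sigma\le0.9$ of [12]. If $g_k^Td_{k-1}=0$ for all $k$, then (4) is both the HS and the Polak–Ribière–Polyak direction. Hence our lower bounds also hold for these two methods with the restart test (3).

## 3. UPPER BOUNDS ON THE NUMBER OF ITERATIONS

We use two assumptions.

**ASSUMPTION 3.1.** The set $\Omega=\{x:f(x)\le f(x_0)\}$ has diameter at most $D$.

**ASSUMPTION 3.2.** The function $f$ is differentiable, and $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$.

In [12], the Lipschitz condition is imposed only near $\Omega$. For $M\ge3$, let $K_n(M)$ be the supremum of the number of iterations over all runs of Algorithm 1 in $\mathbb R^n$ that satisfy these assumptions with $LD/\varepsilon\le M$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\delta$, $\sigma$ and the exponent $b$ fixed in Lemma 3.3.

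Replacing $f(x)$ by $L\varepsilon^{-2}f(\varepsilon x/L)$ maps runs to runs and multiplies each $\alpha_k$ by $L$. In this section, we therefore take $L=\varepsilon=1$ and $D=M$. Since $\Omega$ contains a minimizer,

$$\|g_k\|\le M,\qquad f_0-\min f\le M^2/2. \tag{5}$$

Let $K$ be any integer such that $\|g_k\|>1$ for all $k<K$, and put

$$u_k=\frac{d_k}{\|d_k\|},\qquad w_k=\frac{\|d_k\|}{\|g_k\|},\qquad \rho_k=\frac{\|g_k\|}{\|g_{k-1}\|},\qquad B=\frac{3}{2(1-\sigma)},\qquad A=1+B.$$

**LEMMA 3.1.** Let $k<K$. Then $\alpha_k\ge(1-\sigma)/w_k^2$. If $k$ is not a restart, then

$$w_k\le1+B\rho_kw_{k-1},\qquad \|u_k-u_{k-1}\|\le 2A/w_k,\qquad \|s_{k-1}\|\ge\|g_{k-1}\|. \tag{6}$$

Moreover,

$$f_k-f_{k+1}\ge\begin{cases}\delta(1-\sigma)\|g_k\|^2,&\text{if $k$ is a restart},\\ \delta\|g_k\|^2/w_k,&\text{if $k+1<K$ and $k+1$ is not a restart}.\end{cases} \tag{7}$$

**PROOF.** By (2), we have $(1-\sigma)\|g_k\|^2\le d_k^Ty_k\le\alpha_k\|d_k\|^2$, which gives the first claim.

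Suppose that $k$ is not a restart. Then $\frac12\|g_k\|^2<g_k^Ty_{k-1}<\frac32\|g_k\|^2$, so $0<\beta_k\le B\rho_k^2$. The first inequality in (6) now follows from (4). By (2) and (4),

$$\|d_k-\beta_kd_{k-1}\|\le(1+B\sigma)\|g_k\|\le A\|g_k\|.$$

Thus $\|u_k-\xi u_{k-1}\|\le A/w_k$ for some $\xi>0$. This implies $|1-\xi|\le A/w_k$ and gives the second inequality. The third follows from

$$\|s_{k-1}\|^2\ge\|y_{k-1}\|^2=\|g_{k-1}\|^2+\|g_k\|^2-2g_k^Tg_{k-1}\ge\|g_{k-1}\|^2.$$

Finally, $f_k-f_{k+1}\ge\delta\alpha_k\|g_k\|^2=\delta\|s_k\|\|g_k\|/w_k$, which yields both cases of (7). $\square$

**LEMMA 3.2.** Suppose that $k+m<K$, that none of $k,\dots,k+m$ is a restart, and that $\sum_{i=k}^{k+m-1}1/w_i\le1/(8A)$. Then $\|u_i-u_k\|\le1/4$ for $k\le i<k+m$, and $m\le4M/3$.

**PROOF.** The first claim follows by summing the second inequality in (6). Each of the $m$ steps has length at least one, so $M\ge u_k^T(x_{k+m}-x_k)\ge3m/4$. $\square$

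Next we show that, in the plane, a long direction can only be built while the gradient grows.

**LEMMA 3.3.** Let $n=2$ and fix $b>\log_2\frac{3}{1-\sigma}$. There are constants $\bar\rho>1$ and $C_0\ge1$ such that, for $k<K$,

$$w_k>C_0\quad\text{implies}\quad \rho_k\ge\bar\rho\ \text{ and }\ w_k\le\rho_k^bw_{k-1}.$$

Consequently, $w_k\le C_0\|g_k\|^b$ for all $k<K$.

**PROOF.** Since $2^{b-1}>B$, we can choose $\bar\rho\in(1,2)$ with $\bar\rho^{\,b-1}>B$. At a restart $w_k=1$, so assume that $k$ is not a restart.

*Case 1.* Let $\rho_k<\bar\rho$. As (3) fails, the cosine of the angle between $g_k$ and $g_{k-1}$ has modulus less than $\bar\rho/2<1$. These vectors span the plane, and so

$$\|d_{k-1}\|\le C\Big(\frac{|g_{k-1}^Td_{k-1}|}{\|g_{k-1}\|}+\frac{|g_k^Td_{k-1}|}{\|g_k\|}\Big)\le C\|g_{k-1}\|\Big(1+\frac{\sigma}{\rho_k}\Big).$$

Hence $\rho_kw_{k-1}\le C$, and (6) gives $w_k\le C_0$ for a suitable $C_0$. We enlarge $C_0$ so that $1-1/C_0\ge B\bar\rho^{\,1-b}$.

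*Case 2.* Let $\rho_k\ge\bar\rho$ and $w_k>C_0$. Then (6) gives $(1-1/C_0)w_k\le B\rho_kw_{k-1}$. Therefore $w_k\le\bar\rho^{\,b-1}\rho_kw_{k-1}\le\rho_k^bw_{k-1}$.

The last claim follows by induction, because $\|g_k\|>1$. $\square$

The following geometric lemma is the source of the logarithms.

**LEMMA 3.4.** Let $N\ge2$, and let $z_1,\dots,z_N\in\mathbb R^2$ satisfy $\|z_i-z_l\|^2\ge|i-l|$ for all $i,l$. Then these points have diameter at least $c\sqrt N\ln N$, where $c$ is an absolute constant.

**PROOF.** Let $r(x)$ be the distance from $x$ to the set of points, and let $\iota(x)$ be the smallest index of a nearest point. For $9^j\le N$, define

$$a_j=\min_I\ 9^{-j}\operatorname{area}\{x:\iota(x)\in I,\ r(x)<3^{j-1}\},$$

where $I$ ranges over the sets of $9^j$ consecutive indices. The points are at least one unit apart, so $a_0=\pi/9$.

Put $\ell=9^j$. Let $J$ consist of $9\ell$ consecutive indices, let $v$ be its middle index, and let $I$ be its middle ninth. Consider the compactly supported Lipschitz function

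$$\phi(x)=\max\Big\{0,\ 2\ell-\min_i\big(|i-v|+4\|x-z_i\|^2\big)\Big\}.$$

If $\iota(x)\in I$ and $r(x)<3^{j-1}$, then $\phi(x)\ge2\ell-\ell/2-4\ell/9\ge\ell$. Hence $\|\phi\|_{L^2}\ge\ell\sqrt{a_j\ell}$.

Now let $\phi(x)>0$, let $i$ attain the minimum, and put $p=\|x-z_i\|\ge r(x)$. Minimality and the hypothesis give

$$4(p^2-r^2)\le|\iota-i|\le(p+r)^2\le4p^2.$$

It follows that $p\le5r/3$ and $|\iota-v|\le|i-v|+4p^2<2\ell$. Thus $\iota(x)\in J$ and $r(x)\le p<3^j$. At almost every such point, $\|\nabla\phi\|=8p\le14r$. The planar Sobolev inequality $\|\phi\|_{L^2}\le\frac12\|\nabla\phi\|_{L^1}$ now yields

$$\int_{\{\iota\in J,\ r<3^j\}}\frac{r(x)}{3^j}\,dx\ \ge\ \frac{\ell\sqrt{a_j}}{7}=\frac{|J|\sqrt{a_j}}{63}. \tag{8}$$

Take any $9^m$ consecutive indices. For each $j<m$, divide them into intervals $J$ of length $9^{j+1}$, and add all the inequalities (8). The sum of $r/3^j$ over those $j<m$ with $3^j>r$ is at most $3/2$, and it vanishes if $r\ge3^{m-1}$. Therefore

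$$a_m\ge\frac1{100}\sum_{j<m}\sqrt{a_j}.$$

By induction, $a_m\ge(m+1)^2/400^2$.

Let $R$ be the diameter, and choose $m$ with $9^m\le N<9^{m+1}$. Since $R\ge\sqrt{N-1}\ge3^{m-1}$, the sets that define $a_m$ lie in a disc of radius $2R$. Hence $4\pi R^2\ge9^m(m+1)^2/400^2$, and the lemma is proved. $\square$

**LEMMA 3.5.** Let $1\le t\le M$. Let $X$ be a subset of a two-dimensional affine plane in $\mathbb R^n$, of diameter at most $M$, on which $\|\nabla f\|\le3t$. Then $f(X)$ can be covered by

$$\frac{CM^2}{t^2\ln^2(2M/t)}$$

intervals of length $12t^2$.

**PROOF.** Take points $z_1,\dots,z_N\in X$ with $f(z_{i+1})-f(z_i)\ge6t^2$. For $i\ne l$ and $p=\|z_i-z_l\|$, we have

$$6t^2|i-l|\le3tp+\tfrac12p^2\le\tfrac92t^2+p^2.$$

So the points $z_i/t$ satisfy the hypothesis of Lemma 3.4. This gives $N\ln^2N\le C(M/t)^2$, and hence $N\le C(M/t)^2/\ln^2(2M/t)$. When $N$ is maximal, the intervals centred at the values $f(z_i)$ cover $f(X)$. $\square$

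**THEOREM 3.6.** Let $0<\delta<\sigma<1$ and $M\ge3$. Then

1. $K_n(M)\le CM^3$ for every $n$;
2. $K_3(M)\le CM^3/\ln^2M$;
3. $K_2(M)\le CM^2$, and $K_2(M)\le CM^2/\ln^2M$ if $\sigma<1/4$.

**PROOF.** Put $\eta=\delta/(8A)$. If $n=2$, decrease $\eta$ so that also $\eta\le\delta/C_0$. A *window* is a nonempty set of the form $\{k<K:m\eta\le f_k<(m+1)\eta\}$ with $m\in\mathbb Z$. It consists of consecutive indices, and by (5) there are at most $CM^2$ windows. We call an index *inner* if it is not one of the last two in its window.

Since $\eta<\delta(1-\sigma)$, the first case of (7) shows that only the last index of a window can be a restart. The second case then gives, in each window,

$$\sum_{k\ \mathrm{inner}}\frac1{w_k}<\frac\eta\delta. \tag{9}$$

Thus Lemma 3.2 applies to the inner indices. A window has at most $2+4M/3$ elements, which proves part 1.

For $t=1,2,4,\dots$ with $t<M$, we say that $k$ has *class* $t$ if $t<\|g_k\|\le2t$. For each fixed $a>0$, sums over these values of $t$ satisfy

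$$\sum_t\frac{1}{\ln^2(2M/t)}\le C,\qquad \sum_t\frac{t^{-a}}{\ln^2(2M/t)}\le\frac{C_a}{\ln^2M}. \tag{10}$$

The second bound follows by splitting the sum at $t=\sqrt M$.

*Part 2.* Let $n=3$. The first direction of a window has a coordinate of modulus at least $1/\sqrt3$. We assign one such coordinate axis to the window. By Lemma 3.2, the corresponding coordinate of $u_k$ has constant sign and modulus at least $1/4$ for all inner $k$ in the window.

For an inner index $k$ of class $t$, let $\Sigma_k=\{x_k+\xi u_k:0\le\xi<t\}$. By (6), this is a part of the step from $x_k$ to $x_{k+1}$, so it lies in the convex hull of $\Omega$. On $\Sigma_k$ we have $\|\nabla f\|\le3t$ and $|f-f_k|\le3t^2$.

Fix a class $t$ and an axis, and consider the segments $\Sigma_k$ of that class in the windows assigned to that axis. Let $\Pi$ be a plane perpendicular to the axis. It meets at most one segment from each window, because the coordinate is strictly monotone along the inner steps. Apply Lemma 3.5 to the intersection points. The corresponding values $f_k$ lie in at most $CM^2/(t^2\ln^2(2M/t))$ intervals of length $18t^2$, and each such interval involves at most $Ct^2$ windows. Hence $\Pi$ meets at most $CM^2/\ln^2(2M/t)$ segments.

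Each segment projects onto an interval of the axis of length at least $t/4$. All these projections lie in one interval of length $M$. Integrating over the position of $\Pi$, we find that the number of segments is at most

$$\frac{CM^3}{t\ln^2(2M/t)}.$$

We sum over the three axes and over $t$, using (10). Only $CM^2$ indices are not inner, so part 2 follows.

*Part 3.* Let $n=2$. By Lemma 3.5, the indices of class $t$ belong to at most $CM^2/\ln^2(2M/t)$ windows. By (9), every inner index has $w_k>C_0$, and so $\|g_k\|\ge\bar\rho\|g_{k-1}\|$ by Lemma 3.3. A window therefore contains at most $C$ indices of each class. The first sum in (10) gives $K\le CM^2$.

If $\sigma<1/4$, we can take $b<2$ in Lemma 3.3. Call $k$ *effective* if one of the cases in (7) applies. If $k\le K-2$ is not effective, then $k+1$ is a restart and is effective. So at least $(K-1)/2$ indices are effective.

An effective index of class $t$ has $f_k-f_{k+1}\ge ct^{2-b}$. An interval of length $12t^2$ thus contains the values $f_k$ of at most $Ct^b$ such indices. By Lemma 3.5, their number is at most $CM^2t^{b-2}/\ln^2(2M/t)$. The second sum in (10) completes the proof. $\square$

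## 4. WORST-CASE EXAMPLES

In this section, we construct runs that give the lower bounds in Table I. We start from the Peano curve and insert gaps between its cells, as in Osgood's construction [14]. The widths of the gaps are chosen so that Lemma 3.4 is attained.

**LEMMA 4.1.** Let $\nu\in\{2,3\}$. There are integers $S_j\to\infty$, with $S_{j+1}\le15S_j$, and lattice paths $z_0,\dots,z_{N_j}$ in $\mathbb Z^\nu\cap[0,S_j]^\nu$, with unit edges and at least $3^{\nu j}$ right-angle turns, such that

$$\|z_i-z_l\|^2\ge|i-l|/1458\quad\text{for all }i,l. \tag{11}$$

For $j\ge1$, we have $3^{\nu j}\ge cS_j^2/\ln^2S_j$ if $\nu=2$, and $3^{\nu j}\ge cS_j^2$ if $\nu=3$.

**PROOF.** Each path will join the origin to the opposite corner of its cube. Take $S_0=1$ and a monotone path with $N_0=\nu$ edges. It has a turn and satisfies (11).

Given the path of level $j$, put $h_j=\lceil3^{\nu j/2}\rceil$. Arrange $3^\nu$ cubes of side $S_j$ in a grid with gaps of width $h_j$, and label them by $(i_1,\dots,i_\nu)\in\{0,1,2\}^\nu$. Visit them in snake order, with the first coordinate changing fastest. In each cube, place a copy of the path, reflected in coordinate $m$ exactly when $\sum_{l\ne m}i_l$ is odd.

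When the snake changes $i_m$, we have $i_l\in\{0,2\}$ for $l<m$. Thus $i_m$ increases exactly when $\sum_{l\ne m}i_l$ is even. The move preserves the reflection in coordinate $m$ and reverses all the others. Hence the exit corner of each cube faces the entry corner of the next one across a gap, and we join the two by a straight connector. This gives

$$S_{j+1}=3S_j+2h_j,\qquad N_{j+1}=3^\nu N_j+(3^\nu-1)h_j.$$

It follows that $N_j\le6\cdot3^{\nu j}$, $S_j\ge3^{\nu j/2}/3$ and $S_{j+1}\le15S_j$. Also, $S_j=3^j(1+2j/3)$ for $\nu=2$, and $S_j\le C\,3^{3j/2}$ for $\nu=3$. Each copy of the initial path contributes a turn. It remains to prove (11) at level $j+1$.

Regard the cubes and connectors as the pieces of the path. Two nonconsecutive pieces are disjoint boxes whose vertices lie on a rectangular grid with spacings $S_j$ and $h_j$. Their squared distance is at least

$$\min\{S_j,h_j\}^2\ge3^{\nu j}/9\ge N_{j+1}/1458.$$

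Within a cube, (11) holds by induction, and within a connector it is clear. Finally, let $z_i$ lie in a cube and $z_l$ on a connector attached at its corner $z_m$. Then $(z_i-z_m)^T(z_l-z_m)\le0$, so

$$\|z_i-z_l\|^2\ge|i-m|/1458+|l-m|^2\ge|i-l|/1458.\qquad\square$$

By a *trajectory* we mean a polygonal path $\Gamma$ with vertices $x_0,\dots,x_K$, together with nonzero vectors $g_0,\dots,g_{K-1}$ and $g_K=0$, subject to two conditions for $k<K$. First, $g_{k+1}^Ts_k=0$. Second, the direction $d_k$ computed from these vectors by Algorithm 1 is a positive multiple of $s_k$.

Fix an integer $q\ge1$ with $q/(q+1)\ge\delta$. On a trajectory, we define

$$G(x_k+\xi s_k)=(1-\xi^q)g_k+\xi^qg_{k+1}\quad(0\le\xi\le1),\qquad F(x)=\int_{x_0}^xG(z)^Tdz,$$

where the integral is taken along $\Gamma$.

**LEMMA 4.2.** Suppose that a trajectory in $\mathbb R^n$ has diameter at most $R$, where $R\ge1$, and that

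(a) $\|s_k\|\ge c$ and $c\le\|g_k\|\le C$ for $k<K$;

(b) whenever two positions $x,y$ on $\Gamma$ satisfy $\|x-y\|\le c$, the arc between them has length at most $C\|x-y\|$;

(c) $|F(x)-F(y)|\le C(1+\|x-y\|^2)$ on $\Gamma$.

Then $x_0,\dots,x_K$ is a run of Algorithm 1 on a function satisfying Assumptions 3.1 and 3.2 with $L\le C$ and $LD/\varepsilon\le CR$. Each step is the first stationary point on its search ray.

**PROOF.** By (b), the path is simple. We claim that

$$\|G(x)-G(y)\|\le\Lambda\|x-y\|,\qquad |F(x)-F(y)-G(y)^T(x-y)|\le\Lambda\|x-y\|^2 \tag{12}$$

on $\Gamma$, with $\Lambda\le C$. If $\|x-y\|>c$, this follows from (c) and the boundedness of $G$. Otherwise, we use (b). By (a), $G$ is $C$-Lipschitz with respect to arc length, and the remainder in (12) is the integral of $G-G(y)$ along the arc. This proves the claim.

The Whitney extension theorem, in the dimension-free form of Wells [18], states that data satisfying (12) extend to a function $f$ on $\mathbb R^n$ with $f=F$ and $\nabla f=G$ on $\Gamma$, whose gradient has Lipschitz constant at most an absolute multiple of $\Lambda$.

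For $\|x-x_0\|\ge1$, we have $f(x)\ge f(x_0)-C\|x-x_0\|^2$. Add a sufficiently large constant multiple of $\max\{0,\|x-x_0\|-R\}^2$ to $f$. The data on $\Gamma$ do not change, $L\le C$ still holds, and $\Omega$ now lies within distance $2R$ of $x_0$.

For $0\le\xi\le1$, the derivative of $f(x_k+\xi s_k)$ is $(1-\xi^q)g_k^Ts_k$. Its first zero is $\xi=1$, and $f_{k+1}-f_k=\frac q{q+1}g_k^Ts_k$. Thus (2) holds. It remains to take $\varepsilon$ equal to half the lower bound on $\|g_k\|$ in (a). $\square$

**THEOREM 4.3.** Let $0<\delta<\sigma<1$ and $M\ge3$. Then

$$K_2(M)\ge\frac{cM^2}{\ln^2M},\qquad K_3(M)\ge\frac{cM^3}{\ln^2M},\qquad K_n(M)\ge cM^3\quad(n\ge4).$$

These bounds hold even if each step must be the first stationary point on its search ray.

**PROOF.** The function $\frac12\|x\|^2$ shows that $K_n(3)\ge1$, so we may assume that $M$ is large. For each $j\ge2$, we construct a trajectory of diameter at most $CS_j$ that satisfies (a)–(c). Since $S_{j+1}\le15S_j$, we can then choose $j$ with $S_j\ge cM$ and $LD/\varepsilon\le M$.

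*Case 1: $n=2$.* Take the path of Lemma 4.1 with $\nu=2$. In each maximal straight part, replace the middle third of the first unit edge by the two legs of an isosceles right triangle. The new path is simple, and its turning angles are alternately $45^\circ$ and $90^\circ$. With $u_k=s_k/\|s_k\|$, define the unit vectors

$$g_k=-u_k\quad(k\text{ even}),\qquad g_k=u_{k-1}-\sqrt2\,u_k\quad(k\text{ odd})$$

for $k<K$. In both cases $g_k^Ts_{k-1}=0$.

For even $k\ge2$, we have $|g_k^Tg_{k-1}|=|u_k^Tu_{k-2}|=1/\sqrt2$. So $k$ is a restart, and $d_k=u_k$. For odd $k$, we have $g_k^Tg_{k-1}=0$. So there is no restart, $\beta_k=1$ and $d_k=\sqrt2\,u_k$. Hence we have a trajectory, and (a) holds.

Its sides are unions of edges or diagonals of the grid $\frac16\mathbb Z^2$. Nonconsecutive sides are therefore at least $1/(6\sqrt2)$ apart. Consecutive sides turn by at most $90^\circ$, so (b) holds. The function $F$ varies by at most $2$ along the part of the path replacing one lattice edge, so (11) gives (c). The number of steps is at least $9^j\ge cS_j^2/\ln^2S_j$.

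*Case 2: $n\ge3$.* We first build a block that makes many steps while $F$ decreases by at most one. Let $e_1,e_2,e_3$ be orthonormal, let $H=S_j\ge6$, and put

$$\lambda=\tfrac34,\qquad v_k=e_1+(-1)^k\sqrt2\,e_2.$$

Thus $\|v_k\|^2=3$ and $v_k^Tv_{k-1}=-1$. For a small $\tau>0$, define

$$p_k=\tau\sum_{i=k+1}^H\lambda^iv_i,\qquad s_k=e_3+p_k\quad(1\le k\le H),\qquad s_0=e_1-\sum_{k=1}^Hp_k.$$

All constants in the $O$-terms below are absolute, and in particular independent of $k$ and $H$. We have $p_k=O(\tau\lambda^k)$, $s_0=e_1+O(\tau)$, $s_0^Te_3=0$ and $s_H=e_3$. The steps add up to $e_1+He_3$.

Let $P_k$ be the orthogonal projection onto $s_{k-1}^\perp$, and set

$$g_0=-s_0,\qquad g_k=\frac{s_k^Tg_{k-1}}{\|P_ks_k\|^2}\,P_ks_k\quad(1\le k\le H).$$

Then

$$g_k^Ts_{k-1}=0,\qquad s_k^Ty_{k-1}=0. \tag{13}$$

We now estimate these vectors. Put $\theta=\frac43(1-\lambda^{H-1})\in[1,\frac43]$. Then

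$$\gamma:=s_0^Ts_1=3\theta\lambda^2\tau+O(\tau^2)>0.$$

Since $P_1s_1=e_3+O(\tau)$, we get $g_1=-\gamma(e_3+O(\tau))$ and $g_1^Ts_1=-\gamma$.

For $k\ge2$, we have $s_k=s_{k-1}-\tau\lambda^kv_k$. Hence $P_ks_k=-\tau\lambda^k\hat v_k$, where $\hat v_k=P_kv_k=v_k+O(\tau\lambda^k)$. We may thus write $g_k=\theta_k\hat v_k$, with

$$\theta_2=\frac{-s_2^Tg_1}{\tau\lambda^2\|\hat v_2\|^2}=\theta+O(\tau).$$

For $k\ge3$, we use $\hat v_{k-1}^Ts_{k-2}=0$ and $s_k=s_{k-2}-\tau\lambda^{k-1}v_{k-1}-\tau\lambda^kv_k$ to obtain

$$\frac{\theta_k}{\theta_{k-1}}=\frac{\lambda^{-1}\|\hat v_{k-1}\|^2+v_k^T\hat v_{k-1}}{\|\hat v_k\|^2}=\frac{4-1}{3}+O(\tau\lambda^k)=1+O(\tau\lambda^k).$$

The errors are summable. Therefore $\theta_k=\theta+O(\tau)$, and

$$g_k=\theta v_k+O(\tau),\qquad g_k^Ts_k=-\tau\lambda^k\theta_k\|\hat v_k\|^2<0\qquad(2\le k\le H). \tag{14}$$

The ratio $|g_k^Tg_{k-1}|/\|g_k\|^2$ equals $0$ for $k=1$, is $O(\tau)$ for $k=2$, and is $\frac13+O(\tau)$ for $k\ge3$. For small $\tau$, no restart occurs at $1,\dots,H$.

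Suppose that $d_{k-1}$ is a positive multiple of $s_{k-1}$. By (13), $d_k=-g_k+\beta_kd_{k-1}$. This vector lies in the span of $s_{k-1}$ and $s_k$, and it is orthogonal to $y_{k-1}$. Since $s_{k-1}^Ty_{k-1}>0$ and $s_k^Ty_{k-1}=0$, it is a multiple of $s_k$. Both are descent directions, so the multiple is positive. Hence the method follows the block if it begins with a restart.

We now join the blocks. Take the path of Lemma 4.1 with $\nu=2$ if $n=3$, and with $\nu=3$ if $n\ge4$. Let $e$ be a unit vector orthogonal to $\mathbb R^\nu$. For block $i$, where $0\le i<N_j$, use $e_1=z_{i+1}-z_i$ and $e_3=(-1)^ie$. Choose a coordinate vector $e_2\perp e_1$ in $\mathbb R^\nu$ such that the next lattice edge, if there is one, belongs to $\{\pm e_1,\pm e_2\}$. Starting at $z_0$, the blocks alternately climb and descend columns of height $H$.

The first gradient $g'$ of the next block is orthogonal to $s_H=e_3$, and it is within $O(\tau)$ of $\pm e_1$ or $\pm e_2$. By (14),

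$$|g_H^Tg'|\ge1-O(\tau)\ge\tfrac12\|g'\|^2.$$

Thus every block begins with a restart. Assigning the zero gradient to the last vertex, we obtain a trajectory. We fix $\tau$ as a sufficiently small absolute constant, and then (a) holds.

For $\tau=0$, the path would be a simple lattice path whose pieces are horizontal edges and vertical columns. The points and unit tangents of our path differ from those of this lattice path by $O(\tau)$. Hence two points at distance at most $1/2$ lie on the same piece or on consecutive pieces. On two consecutive pieces, all unit tangents have component at least $1/2$ along the unit bisector of the two lattice directions. This gives (b).

By (14), the variation of $F$ on one block is at most $\frac q{q+1}(1+O(\tau))$. This is at most one after decreasing $\tau$, if necessary, by a factor depending only on $\delta$. If $x$ and $y$ lie in blocks $i$ and $l$, then $\|z_i-z_l\|\le\|x-y\|+3$. By (11),

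$$|F(x)-F(y)|\le|i-l|+1\le C(1+\|x-y\|^2),$$

which is (c).

The trajectory has diameter at most $CS_j$ and has $N_j(H+1)\ge3^{\nu j}S_j$ steps. By Lemma 4.1, this is at least $cS_j^3/\ln^2S_j$ for $n=3$, and at least $cS_j^3$ for $n\ge4$. $\square$

### 4.1. Application to the step size

The convergence proof in [12] rests on a bound $\alpha_k\ge\varpi>0$, asserted under the hypothesis that the gradients stay away from zero. There, $\varpi$ comes from an infimum over $k$ whose positivity is not justified. Theorem 3.6 proves convergence without this step, under our assumptions. The next result shows what step size bound is available while $\|g_k\|>\varepsilon$.

**THEOREM 4.4.** Let Assumptions 3.1 and 3.2 hold, with $LD/\varepsilon\le M$ and $M\ge3$. Every step of Algorithm 1 satisfies $L\alpha_k\ge e^{-CM}$. If $n=2$, then $L\alpha_k\ge cM^{-2b}$, with $b$ as in Lemma 3.3. For every $n\ge3$ and all large $M$, there is a run attaining the lower bound of Theorem 4.3 in which at least half of the steps satisfy $L\alpha_k\le e^{-cM}$.

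**PROOF.** Normalize as in Section 3, and put $T_k=\max\{1,w_k/\|g_k\|\}$. Then $T_k=1$ at a restart, and (6) gives $T_k\le AT_{k-1}$.

Let $m=\lceil2M\rceil$, and suppose that $T_k\ge8mA^{m+1}$. Going backwards, we get $T_i\ge8Am$ for $i=k,k-1,\dots,k-m$. None of these indices is a restart, so in particular they are all positive, and $w_i\ge T_i\ge8Am$. Lemma 3.2 gives $m\le4M/3$, a contradiction. Hence $w_k\le MT_k\le e^{CM}$. For $n=2$, Lemma 3.3 gives $w_k\le C_0M^b$. Both lower bounds now follow from $\alpha_k\ge(1-\sigma)/w_k^2$.

In each block of Case 2 above, (14) gives $\alpha_k=|g_k^Ts_k|/\|g_k\|^2\le C\lambda^k$ for $k\ge2$. The indices $k\ge H/2$ make up at least half of the block. Since $L\le C$ and $H\ge cM$, the last claim follows. $\square$

## 5. CONCLUSION

For a globally Lipschitz gradient and a bounded level set, the worst-case iteration count of the MHS method has order $M^3/\ln^2M$ in three variables and $M^3$ in four or more. In two variables, it has order $M^2/\ln^2M$ when $\sigma<1/4$. For larger $\sigma$, a gap of $\ln^2M$ remains in the planar case.

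The change of exponent comes from the restart test. In the plane, it prevents long directions unless the gradient grows. In three variables, the gradient can oscillate around an exponentially growing direction without triggering the test. Our examples depend on $M$ and use one admissible choice of steps, so they do not exclude better bounds for a specially designed line search.
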